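\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{The saturation rate of M-type smoothing splines over all convex losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
M-type smoothing splines with a penalty of order $m$ are known to reach the squared error $n^{-4m/(4m+1)}$ at smooth functions satisfying natural boundary conditions. We determine how far this rate can be improved through the choice of loss. The design is equispaced, the errors are i.i.d.\ with an arbitrary continuous distribution, and the regression function is any fixed element of $\mathcal C^{2m}$ other than a polynomial of degree at most $2m$. We prove a lower bound that holds simultaneously for all convex losses, scales and smoothing parameters, and hence even when these are selected with knowledge of the data and of the regression function. Under the boundary conditions, the bound is attained by a loss depending on $n$ and on the error distribution. The classical rate is then improvable if and only if the antitonic information of the errors is infinite. We also show that no convex loss removes the boundary effect when the score of the error density has a finite fourth moment.
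\end{abstract}

\section{Introduction}

Suppose that we observe
\begin{equation}
Y_i=f_o(t_i)+\epsilon_i,\quad (i=1,\ldots,n),
\end{equation}
at fixed points $t_i\in[0,1]$, with independent and identically distributed errors. Given a convex loss $\rho:\mathbb R\to\mathbb R$, a scale $\widehat\sigma>0$ and $\lambda>0$, an M-type smoothing spline \citep{Huber} is a minimizer $\widehat f_n$, over the Sobolev space $\W^{m,2}([0,1])$, of
\begin{equation}\label{obj}
\frac1n\sum_{i=1}^n\rho\left(\frac{Y_i-f(t_i)}{\widehat\sigma}\right)+\lambda\int_0^1|f^{(m)}(t)|^2dt .
\end{equation}

Extending work of \citet{Cox} on smooth losses, \citet{K20} showed that a large class of non-smooth losses shares the convergence rates of least squares. The fastest of these is the super-convergence rate of his Corollary~2: if $f_o\in\W^{2m,2}([0,1])$ and
\begin{equation}\label{bc}
f_o^{(k)}(0)=f_o^{(k)}(1)=0,\quad (k=m,\ldots,2m-1),
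\end{equation}
then $\|\widehat f_n-f_o\|_2^2=O_P(n^{-4m/(4m+1)})$ for suitable $\lambda$. Upper bounds for M-estimators in general reproducing kernel Hilbert spaces were later given by \citet{K26}.

For the square loss the limits of this result are well understood. Further smoothness of $f_o$ brings no gain, a phenomenon called saturation, and the rate deteriorates when \eqref{bc} fails \citep{RR}. \citet{LZL} proved saturation for kernel ridge regression. These arguments use the linearity of the estimator. They leave open whether another loss, perhaps one that changes with $n$ or is learned from the data, could do better. There is reason to ask. In parametric problems a learned convex loss can reduce the variance \citep{Feng} and even improve the rate \citep{Kao}. In nonparametric regression, estimators based on local extremes converge faster than usual when the error density has a sharp endpoint \citep{MW,JMR}.

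We answer the question for equispaced designs, continuous error distributions and $f_o\in\mathcal C^{2m}([0,1])$. Theorem~\ref{lower} bounds from below the error of all minimizers of \eqref{obj} at once, unless $f_o$ is a polynomial of degree at most $2m$. Theorem~\ref{upper} shows that the bound is attained under \eqref{bc}. Theorem~\ref{boundary} shows that, for regular error densities, no convex loss allows \eqref{bc} to be dropped. To our knowledge, lower bounds that are uniform in the loss were not previously available even for Gaussian errors.

\section{Main results: lower bounds and attainable rates}

Let $\mathcal M_n$ be the random set of all functions that minimize \eqref{obj} for some convex $\rho$, some $\widehat\sigma>0$ and some $\lambda>0$. No symmetry, smoothness or growth condition is placed on $\rho$. Every rule for choosing the loss, the auxiliary scale and the smoothing parameter produces an element of $\mathcal M_n$. Our assumptions are as follows.
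\begin{itemize}
\item[(C1)] $t_i=(i-1/2)/n$.
\item[(C2)] The errors are independent copies of a variable $\epsilon$ with continuous distribution function $F$.
\item[(C3)] $f_o\in\mathcal C^{2m}([0,1])$, and $f_o$ is not a polynomial of degree at most $2m$.
\end{itemize}
Condition (C2) requires neither moments nor a density. The error distribution enters through
\begin{equation}\label{H}
H(v)=\sup_\varphi\frac{\{\E\varphi(\epsilon+v)-\E\varphi(\epsilon)\}^2}{\E\varphi(\epsilon+v)^2+\E\varphi(\epsilon)^2}\quad(v\ge0),
\qquad
I^*=\sup_\varphi\frac{\{\E\varphi'(\epsilon)\}^2}{\E\varphi(\epsilon)^2}.
\end{equation}
Both suprema are over bounded nondecreasing $\varphi$, with $0/0=0$, and in the second $\varphi'$ must be bounded and continuous. Thus $1/I^*$ is the infimum of the asymptotic variances of location M-estimators with such scores. Following \citet{Feng}, who studied this quantity for uniformly continuous densities, we call $I^*$ the antitonic information.

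\begin{prop}\label{modulus}
Under (C2), $H$ is continuous and nondecreasing, $H(0)=0$, and $H(v)\ge cv^2$ on $[0,1]$ for some $c>0$. Moreover, $H(v)\le I^*v^2$ for $v>0$, and $\liminf_{v\to0}H(v)/v^2\ge I^*/2$.
\end{prop}

We may therefore define $\delta_n$ as the unique positive solution of
\begin{equation}\label{delta}
n\,\delta_n^{1/2m}H(\delta_n)=1 .
\end{equation}
By Proposition~\ref{modulus}, $\delta_n^2\asymp n^{-4m/(4m+1)}$ if $I^*<\infty$, while $\delta_n^2=o(n^{-4m/(4m+1)})$ if $I^*=\infty$.

Example 1 (Regular densities). Integration by parts and the Schwarz inequality show that $I^*$ is at most the Fisher information. It is thus finite for Gaussian, Laplace, Student and slash errors.

Example 2 (Interior jumps). If the density is multiplied by a function bounded away from zero and infinity, $H$ and $I^*$ change by bounded factors. A density proportional to a Gaussian density times a positive step function therefore has $I^*<\infty$, although its jumps make the Fisher information infinite.

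Example 3 (Log-concave densities). For a density $p$ and $p_v=p(\cdot-v)$, the Schwarz inequality gives $H(v)\le\int(p_v-p)^2/(p_v+p)$. This integral, Le Cam's divergence, is of the order of the squared Hellinger distance. Equality holds for log-concave $p$, since $(p_v-p)/(p_v+p)$ is then nondecreasing.

Example 4 (Sharp endpoints). Let $p(x)\propto(1-|x|)^{\alpha-1}$ on $(-1,1)$. For $0<\alpha<2$ the integral in Example~3 is of order $v^\alpha$, and the indicator of $(1,\infty)$ attains this order in \eqref{H}. Hence $\delta_n^2\asymp n^{-4m/(2m\alpha+1)}$, which is the nonregular rate of \citet{JMR} for smoothness $2m$. For $\alpha=2$, Example~3 gives $H(v)\asymp v^2\log(1/v)$.

Our main result is that no M-type smoothing spline converges faster than $\delta_n$.

\begin{theorem}\label{lower}
Assume (C1)--(C3). There exists $c>0$, depending on $m$, $F$ and $f_o$, such that
\[
\Pr\Big(\inf_{f\in\mathcal M_n}\|f-f_o\|_2^2\ge c\,\delta_n^2\Big)\to1 .
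\]
\end{theorem}

The bound holds at each fixed $f_o$, however smooth, so it does not follow from minimax theory. Nor can it be obtained by linearization, because $\mathcal M_n$ includes losses that act almost as hard constraints and fits with narrow spikes. The proof instead locates the smallest scale at which the score has a visible effect on the fit. At that scale most blocks of observations contain at most one large score, and the spline can be controlled on either side of it.

\begin{theorem}\label{upper}
Assume (C1) and (C2), and let $f_o\in\mathcal C^{2m}([0,1])$ satisfy \eqref{bc}. There are convex Lipschitz losses $\rho_n$, depending only on $n$, $m$ and $F$, and numbers $\lambda_n$, depending also on a bound for $\|f_o^{(2m)}\|_\infty$, such that the minimizers of \eqref{obj} with $\widehat\sigma=1$ satisfy
\[
\|\widehat f_n-f_o\|_2^2=O_P(\delta_n^2).
\]
If $F$ is symmetric, $\rho_n$ may be taken even.
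\end{theorem}

The two theorems and Proposition~\ref{modulus} immediately yield a criterion for improvement.

\begin{cor}
Under (C1)--(C3) and \eqref{bc}, $\inf_{f\in\mathcal M_n}\|f-f_o\|_2^2$ is of exact order $\delta_n^2$ in probability. It is $o_P(n^{-4m/(4m+1)})$ if and only if $I^*=\infty$.
\end{cor}

For cubic splines the best possible squared error is thus of order $n^{-8/9}$ under Gaussian or Cauchy errors, $(n\log n)^{-8/9}$ under triangular errors and $n^{-8/5}$ under uniform errors. We now turn to the boundary conditions.

\begin{theorem}\label{boundary}
Assume (C1)--(C3) and that $F$ has an absolutely continuous density $p$ with $\E|(p'/p)(\epsilon)|^4<\infty$. Suppose that \eqref{bc} fails at zero, and let $k\in\{m,\ldots,2m-1\}$ be the smallest index with $f_o^{(k)}(0)\ne0$. For every $\pi>0$ there exists $c>0$ such that
\[
\liminf_{n\to\infty}\Pr\Big(\inf_{f\in\mathcal M_n}\|f-f_o\|_2^2\ge c\,n^{-(2k+1)/(2k+2)}\Big)\ge1-\pi .
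\]
\end{theorem}

The same holds at the other endpoint, by reflection. For $m=2$ the bounds are $n^{-5/6}$ and $n^{-7/8}$, the least-squares rates of \citet{RR}. By Jensen's inequality, the moment condition holds for any mixture of Gaussian distributions whose reciprocal standard deviation has a finite fourth moment. This covers all five error distributions in the simulations of \citet{K20}.

\section{Concluding remarks}

In our setting, with the regular errors of Theorem~\ref{boundary}, both the rate and the boundary conditions in Corollary~2 of \citet{K20} are best possible. A better scale estimate, tuning rule or convex loss cannot improve the order of the error. When $I^*=\infty$ the rate can be improved, by exactly the amount given in \eqref{delta}.

The loss in Theorem~\ref{upper} uses knowledge of $F$, and we have not studied how to learn it. We also leave open other designs, non-convex losses and the size of the boundary effect under irregular errors.

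\section*{Appendix: Proofs of the results}

We absorb $\widehat\sigma$ into $\rho$, let $\psi$ be a selection of the subdifferential $\partial\rho$ and put $g=\widehat f_n-f_o$. We write $\langle\cdot,\cdot\rangle$ for the $\mathcal L^2$ inner product and $\|\cdot\|_{\W}$ for the $\W^{m,2}$ norm on the interval at hand, and $\clip$ for truncation to $[-1,1]$. Constants $c,C$ never depend on $n$, $\rho$ or $\lambda$. Statements that hold for all losses are understood in inner probability.

A minimizer of \eqref{obj} satisfies
\begin{equation}\label{euler}
\langle\widehat f_n^{(m)},V^{(m)}\rangle=\sum_{i=1}^n z_iV(t_i)\quad\text{for all }V\in\W^{m,2}([0,1]),
\end{equation}
for some numbers $z_i$ with $2n\lambda z_i\in\partial\rho(\epsilon_i-g(t_i))$. A \emph{run sum} is a sum over consecutive indices. If the $x_j$ increase and all run sums of the $y_j$ are at most $M$ in modulus, summation by parts gives
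\begin{equation}\label{abel}
\Big|\sum_jy_jV(x_j)\Big|\le M(\|V\|_\infty+\|V'\|_1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{modulus}]
Optimizing over positive multiples of $\varphi$ shows that
\begin{equation}\label{var}
H(v)=\sup_\varphi\big[\E(2\varphi-\varphi^2)(\epsilon+v)-\E(2\varphi+\varphi^2)(\epsilon)\big].
\end{equation}
Clipping $\varphi$ does not decrease the bracket, so we may require $|\varphi|\le1$. Then $2\varphi-\varphi^2$ is nondecreasing with total variation at most $4$. The bracket is therefore nondecreasing in $v$, with modulus of continuity at most four times that of $F$, and the same is true of $H$. Clearly $H(0)=0$, and $\varphi=\arctan$ gives $H(v)\ge cv^2$. Fixing a smooth $\varphi$ in \eqref{H} gives the bound on the lower limit. For such $\varphi$, monotonicity also yields
\[
\E\varphi(\epsilon+v)-\E\varphi(\epsilon)=\int_0^v\E\varphi'(\epsilon+u)\,du\le v\big[I^*\{\E\varphi(\epsilon+v)^2+\E\varphi(\epsilon)^2\}\big]^{1/2}.
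\]
As $F$ is continuous, mollification extends the resulting inequality to all bounded nondecreasing $\varphi$.
\end{proof}

All three theorems use the following standard energy estimate of Caccioppoli type. Throughout, $\chi(x)=(1-x^2)^{2m}$.

\begin{lemma}\label{cacc}
Let $I\subset[-1,1]$ be an interval of length at least one, $U\in\W^{m,2}(I)$ and $P,M\ge0$. If
\[
\langle U^{(m)},(\chi U)^{(m)}\rangle+P\le M(1+\|\chi U\|_\W),
\]
then $\|\chi U\|_\W^2+P\le C(1+M^2+\|U\|_2^2)$, with $C$ depending only on $m$.
\end{lemma}

\begin{proof}
Put $\zeta=1-x^2$ and partition $I$ into intervals on each of which $\zeta$ is comparable to the length of the interval. The usual interpolation inequality on these pieces gives, for $j<m$ and any $a>0$,
\[
\|\zeta^jU^{(j)}\|_2\le a\|\zeta^mU^{(m)}\|_2+C_a\|U\|_2 .
\]
Since $|\chi^{(j)}|\le C\zeta^{2m-j}$, Leibniz's rule now yields
\[
\langle U^{(m)},(\chi U)^{(m)}\rangle\ge\tfrac12\|\zeta^mU^{(m)}\|_2^2-C\|U\|_2^2,\qquad
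\|\chi U\|_\W\le C(\|\zeta^mU^{(m)}\|_2+\|U\|_2).
\]
Young's inequality completes the proof.
\end{proof}

\subsection*{The spline on one block}

Fix $0<r\le v$. Let $N\in\{1,3,9,\ldots\}$ and $h=N/(2n)$. A \emph{block} is an interval $[(l-1)N/n,lN/n]\subset[0,1]$. Parametrize it as $t_0+hx$ with $|x|\le1$, and relabel its observations $1,\ldots,N$, so that they lie at $x_j=(2j-1-N)/N$. Put
\[
G(x)=\frac{g(t_0+hx)}r,\quad y_j=\frac{h^{2m-1}z_j}r,\quad \psi_N=\frac{h^{2m-1}\psi}{2n\lambda r},\quad\varphi_N=\clip\psi_N,\quad s_N=\frac{h^{2m}}r,
\]
and $\beta(x)=(-1)^ms_Nf_o^{(2m)}(t_0+hx)$. For $V$ vanishing with its first $m-1$ derivatives at $\pm1$, \eqref{euler} becomes
\begin{equation}\label{local}
\langle G^{(m)},V^{(m)}\rangle+\langle\beta,V\rangle=\sum_jy_jV(x_j).
\end{equation}
By the monotonicity of $\partial\rho$,
\begin{equation}\label{mono}
y_jG(x_j)\le\psi_N(\epsilon_j)G(x_j),\qquad
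\psi_N(\epsilon_j-u)\le y_j\le\psi_N(\epsilon_j+u)\quad\text{if }r|G(x_j)|<u .
\end{equation}

Fix a smooth $\omega$ with values in $[0,1]$, equal to one on $[-1/3,1/3]$ and supported in $(-1/2,1/2)$. For a function $\varphi$, define $X_j=\varphi(\epsilon_j)$, $\Delta_j(k)=\varphi(\epsilon_j+kv)-\varphi(\epsilon_j-kv)$ and
\[
S=\sum_j\omega(x_j)X_j,\qquad T_0=\sum_j\Delta_j(1),\qquad T_i=\sum_{j\ne i}\Delta_j(k_{ij})\quad(1\le i\le N),
\]
where $k_{ij}=\lceil(N/|i-j|)^{1/2}\rceil$. Let $R_i$ be the largest modulus of a run sum of the $X_j$ that avoids the index $i$. The next lemma places no restriction on the size of the score at this one index.

\begin{lemma}\label{det}
There are $\tau,\kappa_0\in(0,1/4)$ and $C_1$, depending only on $m$, with the following property. Let $\varphi=\varphi_N$, $r\le\kappa_0v$, $\|\beta\|_\infty\le\tau$ and $\eta\le\tau$. Suppose that $T_0\le\eta$, and that $R_i\le\tau$ and $T_i\le\eta$ for some $i\ge1$. If $\|G\|_2\le\eta$, then $|S-\langle\beta,\omega\rangle|\le C_1\eta$.
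\end{lemma}

\begin{proof}
For $j\ne i$ we have $|X_j|\le\tau$, so $X_j=\psi_N(\epsilon_j)$. Let $|x|\le3/4$, $x\ne x_i$ and $d=\min(|x-x_i|,1/4)$, and put $U(u)=G(x+du)$ for $|u|\le1$. Use $\chi U$, transported to $(x-d,x+d)$, as the test function in \eqref{local}. This window excludes $x_i$, so \eqref{mono} and \eqref{abel} give $\langle U^{(m)},(\chi U)^{(m)}\rangle\le C\|\chi U\|_\W$. As $\|U\|_2\le d^{-1/2}$, Lemma~\ref{cacc} shows that
\[
|G(x)|\le C|x-x_i|^{-1/2}.
\]
For small $\kappa_0$ it follows that $r|G(x_j)|<k_{ij}v$ whenever $j\ne i$ and $|x_j|\le3/4$. By \eqref{mono}, $|\clip y_j-X_j|\le\Delta_j(k_{ij})\le\eta$. Since $\tau+\eta<1$, the clipping is inactive, and
\begin{equation}\label{close}
\sum_{j\ne i,\ |x_j|\le3/4}|y_j-X_j|\le T_i\le\eta .
\end{equation}

Suppose that $|x_i|\le1/2$. In \eqref{local} take a fixed smooth $V$, equal to one on $[-1/2,1/2]$ and supported in $(-3/4,3/4)$. After moving all derivatives onto $V$, we see that the left side is at most $C\tau$ in modulus. By \eqref{abel} and \eqref{close}, so is $\sum_{j\ne i}y_jV(x_j)$. Hence $|y_i|\le C\tau<1$ for small $\tau$.

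All run sums of the $y_j$ within $[-3/4,3/4]$ are now bounded by a constant. Applying \eqref{abel} to the $y_j$ themselves, and Lemma~\ref{cacc} on $(x_i-1/4,x_i+1/4)$, we obtain $|G(x_i)|\le C$. For small $\kappa_0$, \eqref{mono} then gives $|y_i-X_i|\le T_0\le\eta$.

If instead $|x_i|>1/2$, then $\omega(x_i)=0$. In both cases $|S-\sum_jy_j\omega(x_j)|\le2\eta$, and \eqref{local} with $V=\omega$ proves the claim.
\end{proof}

\subsection*{Two probabilistic lemmas}

The shifts in $T_i$ can be as large as $N^{1/2}v$. Nevertheless, the following inequality of Hardy type gives $T_i$ the same bound as $T_0$.

\begin{lemma}\label{hardy}
If $\varphi$ is nondecreasing and $|\varphi|\le1$, then for $0\le i\le N$,
\[
\E T_i\le CN\big[\{H(v)\E\varphi(\epsilon)^2\}^{1/2}+H(v)\big].
\]
\end{lemma}

\begin{proof}
Put $d_k=\varphi(\epsilon+kv)-\varphi(\epsilon)\in[0,2]$ and $W=\sum_{k\ge1}k^{-2}(d_k-d_{k-1})$. Summation by parts gives $W\ge c\sum k^{-3}d_k$, and therefore
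\[
\Big(\sum_kk^{-2}d_k\Big)^2\le4\sum_kk^{-2}d_k\sum_{l\ge k}l^{-2}\le CW .
\]
The function $\bar\varphi(x)=\sum_{k\ge1}k^{-2}\varphi(x+(k-1)v)$ is bounded and nondecreasing, and $\bar\varphi(\epsilon+v)-\bar\varphi(\epsilon)=W$. Both $|\bar\varphi(\epsilon)|$ and $|\bar\varphi(\epsilon+v)|$ are at most $2|\varphi(\epsilon)|+\sum k^{-2}d_k$. By \eqref{H},
\[
(\E W)^2\le CH(v)\{\E\varphi(\epsilon)^2+\E W\},
\]
so $\E W\le C[\{H(v)\E\varphi(\epsilon)^2\}^{1/2}+H(v)]$. The same bound holds for the analogue $W'$ formed from $d_k=\varphi(\epsilon)-\varphi(\epsilon-kv)$, on taking $\bar\varphi(x)=\sum k^{-2}\varphi(x-kv)$. At most $8N/k^2$ indices $j$ have $k_{ij}\ge k$. Hence $\E T_i\le8N\E(W+W')$, and this also holds for $i=0$.
\end{proof}

For a block $B$, let $\mathbf L_B(\varphi)$ be the vector consisting of $S,T_0,\ldots,T_N$ and all run sums of the $X_j$. It is linear in $\varphi$. Let $\Phi_N$ be the class of nondecreasing $\varphi$ with $|\varphi|\le1$, $N\E\varphi(\epsilon)^2\le1$ and $N|\E\varphi(\epsilon)|\le1$.

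\begin{lemma}\label{unif}
Let $v$ and $N_*$ be nonrandom sequences with $N_*H(v)\le1$ and $N_*=O(n^{4m/(4m+1)})$.
\begin{itemize}
\item[(a)] With probability tending to one, for all $N\le N_*$, all blocks and all nondecreasing $\varphi$ with $|\varphi|\le1$, every run sum of $X_j-\E X_j$ has modulus at most $C[1+\{N\E\varphi(\epsilon)^2\}^{1/2}]\log^2n$.
\item[(b)] Let $D\subset[0,1]$ be a fixed interval of positive length, containing $J_N$ blocks. Let $\Theta_N$ be nonrandom functions with values in $[0,1]$, Lipschitz in the maximum norm uniformly in $n$ and $N$. Then, in probability,
\[
\max_{N\le N_*}\sup_{\varphi\in\Phi_N}\Big|\frac1{J_N}\sum_{B\subset D}\big\{\Theta_N(\mathbf L_B(\varphi))-\E\Theta_N(\mathbf L_B(\varphi))\big\}\Big|\to0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For a half-line $A$, write $P_A=\Pr(\epsilon\in A)$ and consider the entries of $\mathbf L_B(1_A-P_A)$. The run sums and $S$ are sums of bounded independent centred variables, with variance at most $NP_A$. Up to sign, each $T_i$ is a sum of independent indicators, with mean at most $C\{1+(NP_A)^{1/2}\}$ by Lemma~\ref{hardy}. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,
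\begin{equation}\label{bern}
\|\mathbf L_B(1_A-P_A)\|_\infty\le C\{1+(NP_A)^{1/2}\}\log n\quad\text{for all }N\le N_*,\ B,\ A .
\end{equation}
To cover all $A$, use the continuity of $F$ to choose polynomially many half-lines such that every $A$ lies between two of them, $A^-\subset A\subset A^+$, with $\Pr(\epsilon+kv\in A^+\setminus A^-)\le1/n$ for all integers $|k|\le n$. Each indicator is then bounded above or below by one of these, and the means of the sums change by at most $2$.

Now write
\[
\varphi=\int_0^1(1_{\{\varphi>u\}}-1_{\{\varphi<-u\}})\,du .
\]
The two sets are half-lines with $NP_A\le\min\{n,N\E\varphi(\epsilon)^2/u^2\}$. Integrating \eqref{bern} proves (a).

For (b) we use Maurey's sampling argument \citep{Pisier}. Fix $N$ and errors satisfying \eqref{bern}, and let $\mathbf L=(\mathbf L_B)_{B\subset D}$, which has $O(n^2)$ entries. Put $e(u)=\min(1/u,n)$, so that $\int_0^1e=1+\log n$. For $\varphi\in\Phi_N$, the array $\mathbf L(\varphi)-\E\varphi(\epsilon)\mathbf L(1)$ is a difference of two averages of arrays
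\[
(1+\log n)\,\mathbf L(1_A-P_A)/e(u),
\]
where $u$ has density proportional to $e$ and $A$ is one of the two level sets. All their entries are $O(\log^2n)$. By Hoeffding's inequality, some choice of $\lceil\log^7n\rceil$ values of $u$ reproduces these averages within $C/\log n$ in every entry.

There are only polynomially many distinct arrays $\mathbf L(1_A)$, and we may round $P_A$, $1/e(u)$ and $\E\varphi(\epsilon)$ to multiples of $n^{-2}$. Thus $\mathbf L(\Phi_N)$ is covered by $\exp(C\log^8n)$ balls of radius $C/\log n$. The blocks are independent, so symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum in (b) by
\[
C\big(1/\log n+J_N^{-1/2}\log^4n+1/n\big).
\]
Since $J_N\ge cn^{1/(4m+1)}$, the bounded differences inequality and a union bound over $N$ finish the proof.
\end{proof}

\subsection*{Proofs of the lower bounds}

For given $\rho$ and $\lambda$, define
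\[
Q(N)=N\E\varphi_N(\epsilon)^2+\{N\E\varphi_N(\epsilon)\}^2+s_N^2 .
\]
Here and below, expectations treat $\varphi_N$ as a fixed function.

\begin{prop}\label{key}
Assume (C1)--(C3). For every sufficiently small $q>0$ there are $\theta,c_0\in(0,1)$ with the following property. Let $v$, $r$ and $N_*\in\{1,3,9,\ldots\}$ be nonrandom sequences such that
\[
r\le\kappa_0v,\qquad n^{2m}r\to\infty,\qquad N_*H(v)\le\theta,\qquad N_*=O(n^{4m/(4m+1)}).
\]
With probability tending to one, $Q(N_*)<q$ for all $\rho$ and $\lambda$ that admit a minimizer with $\|g\|_2\le c_0r$.
\end{prop}

\begin{proof}
\emph{Choice of scale.} Suppose that $Q(N_*)\ge q$, and let $N$ be the smallest power of $3$ with $Q(N)\ge q$. With $L=3^{2m-1}$ we have $\varphi_{3N}=\clip(L\varphi_N)$, so $|\varphi_{3N}|\le L|\varphi_N|$ and $|\varphi_{3N}-L\varphi_N|\le L^2\varphi_N^2$. Hence tripling the block size multiplies $Q$ by at most a constant, as long as $Q\le1$. It follows that either $N=1$ or $Q(N)\le Cq$. Also $s_1\to0$. For small $q$ and large $n$, we have in both cases $\varphi=\varphi_N\in\Phi_N$, $s_N\le1$ and $\|\beta\|_\infty\le\tau$ on every block.

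\emph{Most blocks satisfy the conditions on the errors in Lemma~\ref{det}.} Let $0<\eta\le\tau$. Let $\mathcal R$ be the event that $T_0\le\eta/2$ and that some $i$ has $R_i\le\tau/2$ and $T_i\le\eta/2$. We claim that
\begin{equation}\label{reg}
\Pr(\mathcal R^c)\le Cq^2+C\theta^{1/2}/\eta .
\end{equation}
By Lemma~\ref{hardy}, $\Pr(T_i>\eta/2)\le C\theta^{1/2}/\eta$ for each $i$. This settles the case $N=1$, in which $R_1=T_1=0$.

For $N>1$, Doob's inequality shows that some run sum exceeds $\tau/8$ in modulus with probability at most $Cq$. Since $(R_i,T_i)$ is independent of $X_i$ and $N\Pr(|X_1|>\tau/8)\le Cq$, the right side of \eqref{reg} bounds the probability that $\mathcal R$ fails and $\max_i|X_i|>\tau/8$.

If $\max_i|X_i|\le\tau/8$, take $i=1$ and argue as in the Hoffmann-J{\o}rgensen inequality. Stop at the first index at which a run sum exceeds $\tau/8$ in modulus. All run sums up to that index are at most $\tau/4$ in modulus. So $R_1>\tau/2$ requires a second run sum, among the later variables, that exceeds $\tau/4$. By independence this has probability at most $Cq^2$, which proves \eqref{reg}.

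\emph{Many blocks violate the conclusion of Lemma~\ref{det}.} By (C3), $(-1)^mf_o^{(2m)}$ takes two distinct values $\gamma_1,\gamma_2$. Put $b_l=s_N\gamma_l\int\omega$ and $\sigma_l^2=\E(S-b_l)^2$. As $\gamma_1\ne\gamma_2$, we have $\max_l|\E S-b_l|\ge c(|\E S|+s_N)$. At least $N/3$ of the weights $\omega(x_j)$ equal one. Consequently, for one of $l=1,2$,
\[
\sigma_l^2\ge c\big\{N\operatorname{Var}X_1+(N\E X_1)^2+s_N^2\big\}\ge cq .
\]
The summands of $S$ are bounded by one, so $\E(S-b_l)^4\le C(\sigma_l^4+\sigma_l^2)$. The Paley--Zygmund inequality gives $c_1>0$, independent of $q$, such that
\[
\Pr(|S-b_l|\ge a)\ge c_1q,\qquad a=c_1q^{1/2}.
\]
Choose $q$ small, then $\eta<\min\{\tau,a/(C_1+2)\}$, and then $\theta$, so that \eqref{reg} is at most $c_1q/2$. The event $\mathcal R\cap\{|S-b_l|\ge a\}$ then has probability at least $c_1q/2$. It has the form $\{\mathbf L_B(\varphi)\in\mathcal E_{N,l}\}$ for a set $\mathcal E_{N,l}$ that does not depend on $\varphi$.

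\emph{Conclusion.} Fix intervals $D_l$ on which $|(-1)^mf_o^{(2m)}-\gamma_l|\le\eta$. For each $l$, apply Lemma~\ref{unif}(b) to $D_l$ and $\Theta_N=\{1-2\eta^{-1}\operatorname{dist}(\cdot,\mathcal E_{N,l})\}_+$. With probability tending to one, the following holds for every $\rho$ and $\lambda$ under consideration, with their own $N$ and $l$: for a fraction at least $c_1q/4$ of the blocks in $D_l$, the vector $\mathbf L_B(\varphi_N)$ lies within $\eta/2$ of $\mathcal E_{N,l}$.

On such a block the hypotheses of Lemma~\ref{det} on $T_0$, $R_i$ and $T_i$ hold, whereas
\[
|S-\langle\beta,\omega\rangle|\ge a-2\eta>C_1\eta .
\]
Thus $\|G\|_2>\eta$, that is, $\int_Bg^2>hr^2\eta^2$. Summing over these blocks gives $\|g\|_2>c_0r$ for a suitable $c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Fix $q$ and $\theta$ as in Proposition~\ref{key}. Take $v=\delta_n$ and $r=\kappa v$, and let $N_*$ be the largest power of $3$ not exceeding $\theta/H(v)=\theta nv^{1/2m}$. Since $H(\delta_n)\to0$ and $\delta_n=O(n^{-2m/(4m+1)})$, the hypotheses of the proposition hold for each fixed $\kappa\le\kappa_0$. Moreover, $s_{N_*}\ge(\theta/6)^{2m}/\kappa\ge1$ for small $\kappa$. Then $Q(N_*)\ge1$ for all $\rho$ and $\lambda$. With probability tending to one, therefore, no minimizer has $\|g\|_2\le c_0\kappa\delta_n$.
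\end{proof}

\begin{proof}[Proof of Theorem~\ref{boundary}]
Here $I^*<\infty$. For a half-line $A$ with endpoint $x$, H\"older's inequality gives $p(x)\le\int_A|p'|\le CP_A^{3/4}$. Hence $P_A^{1/4}$ is Lipschitz in $x$, and
\begin{equation}\label{shift}
\Pr(\epsilon\pm u\in A)\le8P_A+Cu^4 .
\end{equation}
Fix a small $q<\pi/16$. Apply Proposition~\ref{key} with $v^2=n^{-(2k+1)/(2k+2)}$, $r=\kappa v$ and $N=N_*$ the largest power of $3$ not exceeding $\theta/(I^*v^2)$. Then $h^{2k+1}\asymp v^2\asymp1/N$. Constants below do not depend on $\kappa$. Suppose that $\|g\|_2\le c_0r$, so that $\varphi=\varphi_N$ satisfies $N\E\varphi(\epsilon)^2<q$ and $N|\E\varphi(\epsilon)|<1$.

For $0\le x\le1$, put $U(x)=h^{-k}g(hx)$ and $\widetilde f(x)=h^{-k}f_o(hx)$. Then $\|U\|_2\le C\kappa\le1$ for small $\kappa$, and $\widetilde f^{(m)}(x)\to f_o^{(k)}(0)x^{k-m}/(k-m)!$ uniformly. For $V$ vanishing with its first $m-1$ derivatives at $1$, \eqref{euler} reads
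\begin{equation}\label{edge}
\langle U^{(m)}+\widetilde f^{(m)},V^{(m)}\rangle=rh^{-k}\sum_{t_j\le h}y_jV(t_j/h),
\end{equation}
where $rh^{-k}=O(h^{1/2})$.

Let $u=Lh^k$, with a constant $L$ specified below, and note that $Nu^4\to0$. The sets $\{\varphi=1\}$ and $\{\varphi=-1\}$ lie in two nonrandom half-lines of probability $q/N$ each. By \eqref{shift}, outside an event of probability $16q+o(1)$ that does not depend on $\varphi$, we have $\varphi=\psi_N$ on $[\epsilon_j-u,\epsilon_j+u]$ for every $j\le N$.

By Lemma~\ref{unif}(a), the run sums of the $X_j$ are $O(\log^2n)$. Taking $V=\chi U$ in \eqref{edge} and using \eqref{mono}, \eqref{abel} and Lemma~\ref{cacc}, we find that $|U|<L$ on $[0,1/2]$ for large $n$, with $L$ depending only on $m$ and $f_o$. We use this $L$. By \eqref{shift}, $N\E\varphi(\epsilon\pm u)^2\le C$. Now \eqref{mono}, Lemma~\ref{unif}(a) applied to $\varphi(\cdot\pm u)$ and the bound $H(2u)\le4I^*u^2$ give
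\[
\sum_{t_j\le h/2}|y_j-X_j|\le\sum_{j\le N}\{\varphi(\epsilon_j+u)-\varphi(\epsilon_j-u)\}\le CuN^{1/2}+C\log^2n .
\]

Finally, fix a smooth $V$ vanishing on $[1/2,1]$ such that $V^{(m)}$ is nonnegative, nonzero and supported in $(0,1/2)$. The right side of \eqref{edge} is at most $CrN^{1/2}+o(1)\le C\kappa+o(1)$ in modulus. Integration by parts gives $|\langle U^{(m)},V^{(m)}\rangle|\le C\kappa$. But $\langle\widetilde f^{(m)},V^{(m)}\rangle$ has a nonzero limit, which is a contradiction for small $\kappa$.
\end{proof}

\subsection*{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{upper}]
Put $v=\delta_n$ and $w=v^{1/2m}$. Choose $\varphi$ with $|\varphi|\le1$ attaining at least half the supremum in \eqref{var}, and let $\mu=\E\varphi(\epsilon+v)-\E\varphi(\epsilon)$. Then $\mu\ge H(v)/4=1/(4nw)$ and $\E\varphi(\epsilon+v)^2+\E\varphi(\epsilon)^2\le2\mu$. Define
\[
\psi(x)=\varphi(x+v/2)-\tfrac12\{\E\varphi(\epsilon+v)+\E\varphi(\epsilon)\},\qquad\rho_n(x)=\int_0^x\psi,\qquad\lambda_n=\frac{\mu}{4K},
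\]
where $K\ge1$ is a large constant. If $F$ is symmetric, the concavity of the bracket in \eqref{var} allows us first to replace $\varphi(x)$ by $\{\varphi(x)-\varphi(v-x)\}/2$, which makes $\rho_n$ even.

The variables $Z_i^+=-\psi(\epsilon_i-v/2)$ and $Z_i^-=\psi(\epsilon_i+v/2)$ are bounded by $2$, have mean $\mu/2$ and variance at most $2\mu$, and satisfy $Z_i^++Z_i^-\ge0$. In particular $\psi$ takes both signs, so $\rho_n$ is coercive and a minimizer exists. Write $g_\pm$ for the positive and negative parts of $g$. Considering $|g(t_i)|>v/2$ and $|g(t_i)|\le v/2$ separately, we get from monotonicity
\begin{equation}\label{drift}
2n\lambda_nz_i\,g(t_i)\le-Z_i^+g_+(t_i)-Z_i^-g_-(t_i)+v(Z_i^++Z_i^-).
\end{equation}

For $t\in[0,1]$ and $\ell\in\{1,1/2,1/4,\ldots\}$, let $W_\ell=[t-\ell,t+\ell]\cap[0,1]$. Parametrize it as $t+\ell x$, $x\in I$, so that $|I|\ge1$. Let $\nu^\pm$ be the signed measures on $I$ with masses $2Z_i^\pm/(n\ell\mu)$ at the design points. Call $W_\ell$ \emph{regular} if $\ell^{2m}\ge Kv$ and $|\nu^\pm(I')-|I'||\le1/K$ for all intervals $I'\subset I$. Since $nw\to\infty$, the maximal form of Bernstein's inequality gives, for large $n$ and $\ell^{2m}\ge Kv$,
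\begin{equation}\label{tail}
\Pr(W_\ell\text{ is not regular})\le C\exp(-c_Kn\ell\mu)\le C\exp\{-c_K\ell/(4w)\}.
\end{equation}

On a regular window put $U(x)=\ell^{-2m}g(t+\ell x)$, and test \eqref{euler} with $\chi U$. By \eqref{bc}, integrating the term involving $f_o$ by parts produces no boundary terms. Hence \eqref{drift} gives
\[
\langle U^{(m)},(\chi U)^{(m)}\rangle\le\|f_o^{(2m)}\|_\infty\|\chi U\|_1-K\!\int\chi U_+\,d\nu^+-K\!\int\chi U_-\,d\nu^-+(\nu^++\nu^-)(I).
\]
By a further integration by parts, replacing $\nu^\pm$ with Lebesgue measure changes each integral by at most $C\|\chi U\|_\W/K$. Therefore
\begin{equation}\label{core}
\langle U^{(m)},(\chi U)^{(m)}\rangle+K\|\chi U\|_1\le C(1+\|\chi U\|_\W),
\end{equation}
with $C$ independent of $K$. We iterate this over scales, as in the energy method for elliptic equations with absorption, using the interpolation inequality $\|V\|_\infty^3\le C\|V\|_1\|V\|_\W^2$.

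For $\ell=1$ the window is $[0,1]$, and \eqref{core} also holds with $\chi$ replaced by one. As $\|U\|_\W\le C(\|U\|_1+\|U^{(m)}\|_2)$, for large $K$ we obtain $\|U\|_\W^2+K\|U\|_1\le C$. Thus $\|g\|_\infty\le CK^{-1/3}\le1$ on the event $\Omega$ that $[0,1]$ is regular.

Next, if $W_\ell$ is regular and $\|U\|_\infty\le1$, then \eqref{core} and Lemma~\ref{cacc} give $\|\chi U\|_\W^2+K\|\chi U\|_1\le C$. For large $K$ this implies $|U(x)|\le CK^{-1/3}\le2^{-2m}$ when $|x|\le1/2$. In other words, $|g|\le\ell^{2m}$ on a regular $W_\ell$ implies $|g|\le(\ell/2)^{2m}$ on $W_{\ell/2}$.

On $\Omega$, induction now gives $|g(t)|\le\ell(t)^{2m}$, where $\ell(t)$ is the largest scale at which the window about $t$ is not regular. By \eqref{tail}, $\Pr(\Omega)\to1$ and $\sup_t\E\,\ell(t)^{4m}\le Cw^{4m}=C\delta_n^2$. Integration over $t$ and Markov's inequality complete the proof.
\end{proof}

\end{document}
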